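# The autocopula CUSUM test of stationarity can lose its level from embedding dimension four onwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bücher, Fermanian and Kojadinovic (2019) proposed a cumulative sum test of stationarity based on the empirical copula of $h$ consecutive observations and calibrated by a dependent multiplier bootstrap. They concluded that it is asymptotically valid for every fixed $h$ under a mixing condition and a smoothness condition. We construct a strictly stationary, geometrically absolutely regular sequence that meets both conditions and on which, for every fixed $h\ge4$, the test rejects with probability tending to one. So does its Fisher combination with a test for the marginal distribution. Such a sequence exists for every deterministic choice of a vanishing differencing step of order at least $n^{-1/2}$ and of a vanishing margin added to the critical value. Among absolutely regular sequences, four is the exact threshold: under the same conditions and with the usual step, the autocopula test is valid for $h=2$ and $h=3$. Under those conditions it is also valid for any $h$ if the autocopula is not singular, or if the statistic is integrated against Lebesgue measure.

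## 1 Introduction

A test of stationarity is normally applied before a model has been chosen. Its level should therefore be guaranteed over a large nonparametric class of time series. Bücher, Fermanian and Kojadinovic (2019), hereafter BFK, proposed a rank-based procedure with this aim. It combines a cumulative sum (CUSUM) test for the marginal distribution with a CUSUM test for the *autocopula*, the copula of $h$ consecutive observations. They recommend an *embedding dimension* $h$ equal to 2, 3 or 4.

The justification of the autocopula test has two parts. The first is the joint weak convergence of the statistic and its bootstrap replicates, which builds on Segers (2012), Bücher et al. (2014) and Bücher and Kojadinovic (2016). The second is the continuity of the limit law, asserted in Proposition 3.3 of BFK. The proof of that assertion picks a point in the support of the autocopula at which the limiting Gaussian process has positive variance. It does not show that such a point exists.

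We determine how far the guarantee extends. Under the smoothness and mixing assumptions of BFK, we obtain the following.

- For $h\ge4$, the point need not exist, and the test can reject a stationary series with probability tending to one. For $h\ge8$, the replicates can be $O_P(1/n)$ while the statistic tends to zero more slowly than any prescribed sequence.
- For $h=2$, and for $h=3$ when the series is absolutely regular, the point always exists and the test with its usual differencing step is valid.

Thus the last assertion of Proposition 3.3 of BFK, and the validity statement following their Proposition 3.4, are false for $h\ge4$. Their weak convergence results are unaffected.

Two lines of earlier work are relevant. The first concerns copulas with $\int C\,dC=0$, which minimize the multivariate Kendall's tau; see Lee and Ahn (2014) and Fuchs, McCord and Schmidt (2018). From there we take the idea of placing the mass on a level set of an increasing function. Here this has to be done for all overlapping windows of a mixing sequence. Moreover, a degenerate limit does not by itself determine the rejection probability, so the statistic and its replicates must be compared below the scale of that limit.

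The second line concerns vanishing long-run variances and coboundaries; see Leonov (1961) and, for block factors, Janson (2015). We use it for the positive results. Recent change-point procedures, such as those of Huang and Song (2026) and Cai, Xu and Zhou (2026), rely on other statistics. We know of no earlier counterexample or threshold for the autocopula test.

Section 2 recalls the test, Section 3 gives the counterexample, Section 4 gives the positive results and Section 5 concludes. All proofs are in the appendices. Inequalities between vectors, and univariate functions applied to vectors, are understood componentwise. The arrow $\leadsto$ denotes weak convergence, and $h$ is fixed as $n\to\infty$.

## 2 The autocopula test

### 2.1 Test statistic

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with continuous marginal distribution function (d.f.) $G$. Write $\alpha_r$ and $\beta_r$ for its strong mixing and absolute regularity coefficients. Recall that $\beta_r$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge r}$ and the product of their laws, and that $\alpha_r\le\beta_r$. The sequence is *absolutely regular* if $\beta_r\to0$.

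We call $\mathbf Y_i=(X_i,\dots,X_{i+h-1})$ a *window*. The autocopula $C$ is the d.f. of $\mathbf U_i=G(\mathbf Y_i)$. Given $X_1,\dots,X_{n+h-1}$, let $G_{k:l}$ be the empirical d.f. of $X_k,\dots,X_{l+h-1}$, and put

$$
C_{k:l}(\mathbf u)=\frac1{l-k+1}\sum_{i=k}^l\mathbf 1\{G_{k:l}(\mathbf Y_i)\le\mathbf u\},\qquad \hat{\mathbf U}_i=G_{1:n}(\mathbf Y_i).
$$

Both $C$ and $C_{k:l}$ are regarded as d.f.s on $\mathbb R^h$. The statistic is

$$
S_n=\max_{1\le k<n}\frac1n\sum_{i=1}^n\mathbb D_n(k/n,\hat{\mathbf U}_i)^2,\qquad
\mathbb D_n(k/n,\mathbf u)=\frac{k(n-k)}{n^{3/2}}\{C_{1:k}(\mathbf u)-C_{k+1:n}(\mathbf u)\}.
\tag{2.1}
$$

### 2.2 Resampling and p-values

Throughout, $(\xi_{i,n})_{i\in\mathbb Z}$ is a dependent multiplier sequence as in BFK. It is strictly stationary, $\ell_n$-dependent and independent of the data. It has mean zero, variance one and moments of each order bounded in $n$. Its autocovariances are $\varphi(r/\ell_n)$, where $\varphi:\mathbb R\to[0,1]$ is symmetric, continuous at zero and zero outside $[-1,1]$. The numbers $\ell_n\to\infty$ are deterministic and $O(n^{1/2-\gamma})$ for some $\gamma\in(0,1/2)$.

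Let $\mathbf e_j$ be the $j$th unit vector, and let $\mathbf u^{(j)}$ be $\mathbf u$ with all entries but the $j$th replaced by 1. For a differencing step $b_n\in(0,1]$, set

$$
\begin{aligned}
\dot C_{j,n}(\mathbf u)&=\frac{C_{1:n}(\mathbf u+b_n\mathbf e_j)-C_{1:n}(\mathbf u-b_n\mathbf e_j)}{\min(u_j+b_n,1)-\max(u_j-b_n,0)},\\
\hat{\mathbb B}_n(k/n,\mathbf u)&=\frac1{\sqrt n}\sum_{i=1}^k\xi_{i,n}\{\mathbf 1(\hat{\mathbf U}_i\le\mathbf u)-C_{1:n}(\mathbf u)\},\\
\hat{\mathbb C}_n(k/n,\mathbf u)&=\hat{\mathbb B}_n(k/n,\mathbf u)-\sum_{j=1}^h\dot C_{j,n}(\mathbf u)\,\hat{\mathbb B}_n(k/n,\mathbf u^{(j)}),\\
\hat{\mathbb D}_n(k/n,\mathbf u)&=\hat{\mathbb C}_n(k/n,\mathbf u)-\frac kn\hat{\mathbb C}_n(1,\mathbf u).
\end{aligned}
$$

BFK print the step with the letter $h$. Their formula is adapted from Bücher et al. (2014), where that letter denotes a bandwidth equal to $n^{-1/2}$ for $n\ge4$. We call $b_n=n^{-1/2}$ the *usual step*.

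A replicate $\hat S_n$ is obtained by replacing $\mathbb D_n$ with $\hat{\mathbb D}_n$ in (2.1). With $M=M_n\to\infty$ independent multiplier sequences, the p-value is

$$
p_n=\frac1M\sum_{k=1}^M\mathbf 1(\hat S_n^{[k]}\ge S_n).
$$

To define the combined test, write $T_1^{[0]}=S_n$ and $T_1^{[k]}=\hat S_n^{[k]}$. Let $T_2^{[0]}$ and $T_2^{[k]}$ be a second statistic and its replicates. BFK use a marginal CUSUM statistic, but its form will not matter here. For weights $w_1,w_2>0$ and $0\le k\le M$, let

$$
p_j^{[k]}=\frac1{M+1}\Big\{\frac12+\sum_{l=1}^M\mathbf 1(T_j^{[l]}\ge T_j^{[k]})\Big\},\qquad W^{[k]}=-2\sum_{j=1}^2w_j\log p_j^{[k]}.
$$

The p-value of the Fisher combination is $p_n^F=M^{-1}\sum_{k=1}^M\mathbf 1(W^{[k]}\ge W^{[0]})$.

### 2.3 Known asymptotics

The smoothness assumption is that of Segers (2012).

**Condition 2.1.** For each $j$, the derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $\{\mathbf u\in[0,1]^h:0<u_j<1\}$.

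Set $\dot C_j(\mathbf u)=0$ when $u_j\in\{0,1\}$. Let $\sigma^2(\mathbf u)$ be the long-run variance, that is, the sum of all autocovariances, of the sequence

$$
\mathbf 1(\mathbf U_i\le\mathbf u)-\sum_{j=1}^h\dot C_j(\mathbf u)\,\mathbf 1(U_{i,j}\le u_j),\qquad i\in\mathbb Z.
\tag{2.2}
$$

We use four published results. In them $\alpha_r=O(r^{-a})$, and processes are extended to $s\in[0,1]$ by taking $k=\lfloor ns\rfloor$.

**(F1)** If $a>1$, then $n^{-1/2}\sum_{i=1}^{\lfloor ns\rfloor}\{\mathbf 1(X_i\le x)-G(x)\}$ converges weakly, for the uniform metric, to a continuous centered Gaussian process with covariance $\min(s,t)\sum_r\mathrm{Cov}\{\mathbf 1(X_0\le x),\mathbf 1(X_r\le y)\}$ (Bücher, 2015, Theorem 1).

**(F2)** If $a>9/2$ and $F_n$ is the empirical d.f. of $X_1,\dots,X_n$, then $\sup_{k\le n,\,x}|\sum_{i=1}^k\xi_{i,n}\{\mathbf 1(X_i\le x)-F_n(x)\}|=O_P(\sqrt n)$ (Bücher and Kojadinovic, 2016, Corollary 2.2).

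**(F3)** Assume Condition 2.1, $a>3+3h/2$ and the usual step. Then $\mathbb D_n$ and any fixed number of its replicates converge jointly to independent copies of a continuous centered Gaussian process $\mathbb D$ with $\mathrm{Var}\,\mathbb D(s,\mathbf u)=s(1-s)\sigma^2(\mathbf u)$. Likewise, $S_n$ and its replicates converge to independent copies of $S=\sup_s\int\mathbb D(s,\cdot)^2\,dC$. These are the weak convergence statements of Propositions 3.2–3.4 of BFK.

**(F4)** If a statistic and two conditionally independent replicates converge jointly to independent copies of a variable with continuous d.f., then the bootstrap p-value is asymptotically uniform as $M_n\to\infty$ (Bücher and Kojadinovic, 2019, Corollary 4.3).

## 3 A stationary sequence on which the test rejects

### 3.1 Construction

Fix numbers $\lambda_1=1$ and $\lambda_m\ge8\lambda_{m-1}$, $m\ge2$. Let $\dots<T_0\le0<T_1<\cdots$ be a stationary renewal process on $\mathbb Z$ with gaps $T_{k+1}-T_k=2L_k+3$, the interarrival law being given by $P(L=m)=2^{-m}$, $m\ge1$. The mean interarrival time is 7.

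Let the variables $Z_k$ have density $6z(1-z)$ on $(0,1)$, and let the variables $V_k$ be uniform on $(0,1)$. They are mutually independent and independent of the renewal process. Put

$$
A_k=\frac{Z_k}{\min(L_k,2)},\qquad D_k=\frac13V_k^{\lambda_{L_k}},\qquad B_k=(1-D_k)A_k.
$$

The $k$th *cycle* of the series consists of a *plateau*

$$
X_{T_k+i}=(-1)^iA_k\Big(1-\frac{iD_k}{2L_k}\Big),\qquad 0\le i\le2L_k,
\tag{3.1}
$$

followed by two *ramp* values

$$
X_{T_{k+1}-2}=\frac{A_{k+1}-2B_k}3,\qquad X_{T_{k+1}-1}=\frac{B_k-2A_{k+1}}3.
\tag{3.2}
$$

Thus $(-1)^iX_i$ is a trapezoidal wave with tilted tops. We call $A_kD_k/(2L_k)$ the *slope* of the plateau.

**Proposition 3.1.** *The sequence (3.1)–(3.2) is strictly stationary and has the following properties.*

*(i) The coefficients $\beta_r$ decrease geometrically.*

*(ii) Almost surely, there are no ties. The marginal density $g$ is continuous, positive on $(-1,1)$ and zero elsewhere. There is $c_0>0$ such that $P(X_0\in I)\ge c_0|I|^3$ for every interval $I\subset[-1,1]$ of length $|I|$.*

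*(iii) Condition 2.1 holds for every $h\ge2$.*

*(iv) Every window $\mathbf y$ of length four satisfies*

$$
\min(y_1+2y_2+y_3,\;y_2+2y_3+y_4)=0.
\tag{3.3}
$$

*Consequently, for $h\ge4$, no window is strictly smaller than another in every coordinate, and $S=0$ almost surely.*

### 3.2 Behavior of the test

The next proposition is the main result.

**Proposition 3.2.** *Let $b_n\to0$ and $\eta_n\to0$ be deterministic positive sequences with $\liminf\sqrt n\,b_n>0$. The numbers $\lambda_m$ can be chosen so that, for every fixed $h\ge4$:*

*(i) $S_n/(\hat S_n+\eta_n)\to\infty$ in probability;*

*(ii) $p_n\to0$ and $p_n^F\to0$ in probability;*

*(iii) if $h\ge8$, then $\hat S_n=O_P(1/n)$.*

The process depends on $(b_n)$ and $(\eta_n)$, but not on the sample size or on $h$. The failure is therefore pointwise, and not merely a lack of uniformity over the null hypothesis. For the usual step and $\eta_n=1/n$, one can take $\lambda_m=13^{m-1}m!$.

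By (i), the test cannot be repaired by multiplying its critical value by a constant, by adding a deterministic vanishing margin, or by using a larger vanishing step. A fixed positive margin, as used by Andrews and Shi (2013) in another context, is not excluded.

The idea of the proof is as follows. Long, almost flat plateaus produce many windows very close to the line spanned by $(1,-1,1,-1,\dots)$. Recomputing the ranks in half of the sample shifts *all* coordinates at once, by an amount of order $n^{-1/2}$. Many of these windows then become comparable, which makes $S_n$ large.

The bootstrap accounts for this shift by moving *one* coordinate at a time. When $h\ge4$, two coordinates of opposite parity stay fixed, and they keep most of these windows incomparable. The main exceptions occur at the ends of plateaus, and they form a vanishing fraction of the windows as the plateaus lengthen.

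## 4 Conditions under which the level is maintained

**Proposition 4.1.** *Let $(X_i)$ be strictly stationary with continuous marginal d.f. and $\sum_r r\alpha_r<\infty$, and assume Condition 2.1. Then $\sigma^2>0$ on a set of positive $C$-measure in each of the following cases:*

*(i) $h=2$;*

*(ii) $h=3$ and the sequence is absolutely regular;*

*(iii) $h\ge2$ and $C$ has a nonzero absolutely continuous component.*

*If, in addition, $\alpha_r=O(r^{-a})$ with $a>3+3h/2$ and the usual step is used, then $S$ has a continuous d.f. and $p_n\leadsto\mathrm{Uniform}(0,1)$.*

Consider all absolutely regular sequences satisfying the assumptions of (F3). By Propositions 3.2 and 4.1, the autocopula test is asymptotically valid at every one of them **if and only if $h\le3$**.

The restriction on $h$ comes from integrating against the empirical autocopula, and a change of measure removes it.

**Proposition 4.2.** *Let $h\ge2$ and make the assumptions of (F3). Replace $S_n$ by $\max_k\int_{[0,1]^h}\mathbb D_n(k/n,\mathbf u)^2\,d\mathbf u$, and modify the replicates in the same way. The resulting p-value converges weakly to $\mathrm{Uniform}(0,1)$.*

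## 5 Concluding remarks

The example marks the limit of a nonparametric guarantee. It does not concern models with joint densities, which are covered by Proposition 4.1(iii). For $4\le h\le7$, our proof gives only a slowly diverging lower bound for $S_n/\hat S_n$, and we make no claim about moderate samples. As in the theory of BFK, all tuning parameters are deterministic.

Two questions are not settled here. The first is the case $h=3$ for strongly mixing sequences that are not absolutely regular. Our proof shows that, in any counterexample, the conditional law of $X_3$ given $(X_1,X_2)$ would be purely atomic. The second is the validity of the combined test when its components are nondegenerate. Section 4 concerns the autocopula test alone.

## Appendix A. Auxiliary results

The first lemma uses the classical device of exponentiating a coboundary; see Petersen (1973) and Aizenman, Goldstein and Lebowitz (2001). We prove the form that we need.

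**Lemma A.1.** *Let $(\mathbf N_i)$ be a strictly stationary sequence of bounded $\mathbb Z^d$-valued vectors with mean $\boldsymbol\mu$ and $\sum_r r\alpha_r<\infty$. Let $\mathcal K$ be the kernel of $\Sigma=\sum_{r\in\mathbb Z}\mathrm{Cov}(\mathbf N_0,\mathbf N_r)$. Then $\mathcal K$ is spanned by integer vectors, and $\mathbf v^\top\boldsymbol\mu\in\mathbb Z$ for every $\mathbf v\in\mathcal K\cap\mathbb Z^d$.*

*Proof.* Let $\mathbf v\in\mathcal K$. The autocovariances of $\mathbf v^\top\mathbf N_i$ are $O(\alpha_r)$ and sum to zero, so its partial sums have bounded variance. By Leonov (1961),

$$
\mathbf v^\top(\mathbf N_i-\boldsymbol\mu)=\Gamma_i-\Gamma_{i+1},
$$

where the $\Gamma_i$ are the shifts of a centered square-integrable function of the sequence. By the ergodic theorem, $\Gamma_0$ is the limit of both $n^{-1}\sum_{k=1}^n(\Gamma_0-\Gamma_k)$ and $n^{-1}\sum_{k=1}^n(\Gamma_0-\Gamma_{-k})$. It is therefore almost surely a function of $(\mathbf N_i)_{i\ge0}$, and also of $(\mathbf N_i)_{i<0}$.

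Put $\zeta_i=\exp(2\pi\mathrm i\Gamma_i)$ and

$$
\rho_n(\mathbf w)=\big|E\exp\{2\pi\mathrm i\,\mathbf w^\top(\mathbf N_0+\dots+\mathbf N_{n-1})\}\big|.
$$

Then $\rho_n(\mathbf v)=|E\zeta_0\bar\zeta_n|$. Let $\kappa$ be a bound for $\|\mathbf N_0\|_1$. If $\mathbf v$ is within sup-distance $\varepsilon$ of $\mathbb Z^d$, the covariance inequality for bounded variables gives

$$
|E\zeta_0|^2\ge\rho_r(\mathbf v)-16\alpha_r\ge1-2\pi r\kappa\varepsilon-16\alpha_r.
\tag{A.1}
$$

Choose $r$, and then $\varepsilon>0$, so that the last expression is at least $3/4$. For all such $\mathbf v$ and all $n$, the Cauchy–Schwarz inequality yields $\rho_n(\mathbf v)\ge2|E\zeta_0|^2-1\ge1/2$.

Let $\mathcal K'$ be the smallest subspace that contains $\mathcal K$ and is spanned by integer vectors. By Kronecker's theorem, $\mathcal K+\mathbb Z^d$ is dense in $\mathcal K'+\mathbb Z^d$. Since $\rho_n$ is continuous and $\mathbb Z^d$-periodic, $\rho_n(\mathbf w)\ge1/2$ for all $n$ and all $\mathbf w\in\mathcal K'$ with $\|\mathbf w\|_\infty<\varepsilon$. For any $\mathbf w\in\mathcal K'$, the central limit theorem for bounded sequences with summable $\alpha_r$ (Ibragimov, 1962) now gives

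$$
\exp(-2\pi^2\mathbf w^\top\Sigma\mathbf w)=\lim_n\rho_n(\mathbf w/\sqrt n)\ge1/2.
$$

Rescaling $\mathbf w$ shows that $\mathbf w^\top\Sigma\mathbf w=0$. Hence $\mathcal K'=\mathcal K$.

Finally, let $\mathbf v\in\mathcal K\cap\mathbb Z^d$. Then $E\zeta_0\ne0$ by (A.1), and $\zeta_1=\zeta_0\exp(2\pi\mathrm i\,\mathbf v^\top\boldsymbol\mu)$. Taking expectations proves the last claim. ∎

**Lemma A.2.** *If $\beta_r$ decreases geometrically then, with probability tending to one,*

$$
\sum_{i=1}^n\mathbf 1(\mathbf U_i\le\mathbf u)\le2nC(\mathbf u)+2(\log n)^4\qquad\text{for all }\mathbf u.
$$

*Proof.* Let $q=\lceil(\log n)^2\rceil$ and split the indices into residue classes modulo $q$. The joint law of the $N$ vectors in one class is within total variation distance $N\beta_{q-h+1}$ of the product law. A binomial variable $B$ with parameters $N$ and $p$ satisfies $Ee^B\le e^{2Np}$, so $P(B>2Np+q)\le e^{-q}$.

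Take a union bound over the classes and the grid $\{0,1/n,\dots,1\}^h$. Outside an event of probability at most $n\beta_{q-h+1}+q(n+1)^he^{-q}=o(1)$, the count at each grid point is at most $2nC(\mathbf u)+q^2$. Rounding $\mathbf u$ up to the grid increases $C(\mathbf u)$ by at most $h/n$. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 3.1

*(i)* Consider the waiting time from $i$ to the first renewal at or after $i$. It is a stationary irreducible Markov chain, and it is aperiodic because the gaps 5 and 7 are possible. Its return time to zero has an exponential moment. It is therefore geometrically ergodic (Meyn and Tweedie, 1993, Chapter 15), and hence geometrically absolutely regular (Bradley, 2005, Section 3).

Attach to every time an independent copy of $(Z_0,V_0)$, to be used when that time is a renewal. The enlarged chain $(R_i)$ has the same absolute regularity coefficients. The series $(X_i)$ is a shift-equivariant function of it, and so is stationary.

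If $T_2\le r/3$, then $(X_i)_{i\le0}$ is determined by $(R_i)_{i\le r/3}$. If $[2r/3,r]$ contains a renewal, then $(X_i)_{i\ge r}$ is determined by $(R_i)_{i\ge2r/3}$. Each event fails with exponentially small probability, which proves (i).

*(ii) and (iii)* Condition on the renewal process and on all the $D_k$. The $A_k$ are then independent, with density $\{6a(1-a)\}_+$ or $\{24a(1-2a)\}_+$. Both densities are continuous on $\mathbb R$ and bounded by $\min(3,24|a|)$.

Each $X_i$ is a linear form in the $A_k$. Distinct times give distinct forms, so there are almost surely no ties. Two forms are proportional only if the two times lie on the same plateau.

Fix a window $\mathbf Y$ and a coordinate $j$. Write $Y_j=cA+R$, where $A=A_k$ on plateau $k$, $A=A_{k+1}$ on ramp $k$, and $R$ does not involve $A$. Then $|c|\ge1/3$. Let $f$ be the conditional density of $A$, and let $\mathbf Y^z$ be the window obtained by replacing $A$ with $(z-R)/c$. We have

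$$
P(\mathbf Y\le\mathbf x)=\int_{-\infty}^{x_j}E\Big[\frac1{|c|}f\Big(\frac{z-R}c\Big)\mathbf 1(Y_l^z\le x_l\text{ for all }l\ne j)\Big]\,dz.
\tag{B.1}
$$

The expression inside the expectation is bounded by 9. At any fixed point $(z,(x_l)_{l\ne j})$ it is almost surely continuous, for the following reasons.

- If $l$ and $j$ are not on a common plateau, then $Y_l^z$ is a nonconstant affine function of the remaining $A_k$. Hence $Y_l^z\ne x_l$ almost surely.
- If they are on plateau $k$, at positions $i'$ and $i$, then $Y_l^z=\pm z(2L_k-i'D_k)/(2L_k-iD_k)$. For $z\ne0$, this is strictly monotone in $D_k$, whose law given the renewal process has no atoms. For $z=0$, the factor $f$ vanishes.

By dominated convergence, the expectation in (B.1) is continuous. So the d.f. of $\mathbf Y$ has continuous partial derivatives on $\mathbb R^h$. Taking $h=1$ shows that $g$ is continuous.

All values lie in $(-1,1)$. A cycle with $L_k=1$ starts with $Z_k$ and $-Z_k(1-D_k/2)$, where $D_k$ is uniform on $(0,1/3)$. These variables have positive continuous densities on $(0,1)$ and $(-1,0)$, respectively. The first ramp value has a positive continuous density near zero, since $P(B_k<1/4)>0$. Thus $g>0$ on $(-1,1)$. It follows that $G^{-1}$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, and the chain rule gives (iii).

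An interval $I\subset[-1,1]$ of length $4t$ contains $[x,x+2t]$ or its negative, for some $x\ge0$. If $L_k=1$, $Z_k\in[x+t,x+2t]$ and $D_k\le t/2$, one of the first two values of the cycle lies in $I$. Given $L_k=1$, these requirements have probability at least $t^2\cdot t$. This completes (ii).

*(iv)* Let $\varepsilon_i=X_{i-1}+2X_i+X_{i+1}$. By (3.1) and (3.2), $\varepsilon_i=0$ except at the two ends of a plateau, where

$$
\varepsilon_{T_k}=\frac{B_{k-1}+A_k}3+\frac{A_kD_k}{2L_k},\qquad
\varepsilon_{T_k+2L_k}=\frac{B_k+A_{k+1}}3-\frac{A_kD_k}{2L_k}.
$$

Both are positive, because $B_k/3\ge2A_k/9>A_k/6\ge A_kD_k/(2L_k)$. These times are at least two steps apart, so (3.3) holds. The left side of (3.3) increases strictly when all coordinates do. This rules out strict ordering, even between windows from different realizations.

Let $h\ge4$. As the margins are continuous, it follows that $C(\mathbf u)=0$ for $C$-almost every $\mathbf u\in(0,1)^h$. Such a point is an interior minimum of $C$, so all $\dot C_j(\mathbf u)$ vanish. The sequence (2.2) is then almost surely zero, and $\sigma^2(\mathbf u)=0$. Fubini's theorem and the continuity of $\mathbb D$ give $S=0$. ∎

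### B.2 The effect of moving one coordinate

The following estimate is the main step towards Proposition 3.2.

**Lemma B.1.** *For the sequence of Section 3.1, there is $K<\infty$ such that, for all $h\ge4$, $j\le h$, $m\ge2$ and $b\in(0,1]$,*

$$
E\{C(\mathbf U_1+b\mathbf e_j)^2\}\le Kb^2\big\{b^{1/(3\lambda_{m-1})}+m^28^{-m}\big\}.
$$

*Proof.* Keeping only four consecutive coordinates that include $j$ can only increase the left side, so we assume $h=4$. The constant $K$ may change from line to line, but it does not depend on $m$ or $b$. Put

$$
\theta=b^{1/(3\lambda_{m-1})},\qquad \pi_m=m2^{-m},\qquad \delta=(b/c_0)^{1/3},
$$

and $I(x)=\{z\in[-1,1]:|G(z)-G(x)|\le b\}$. By Fubini's theorem,

$$
E|I(X_0)|=\int_{-1}^1P\{|G(z)-G(X_0)|\le b\}\,dz\le4b.
\tag{B.2}
$$

Call plateau $k$ *long* if $L_k\ge m$. For $J=\{1,2,3\}$ or $J=\{2,3,4\}$, call a window *$J$-long* if its entries indexed by $J$ lie on a common long plateau.

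**Step 1: three estimates for one window.** Let $\mathbf Y$ be a window, and let $\tau$ be the slope of the plateau containing $Y_j$, if there is one. We claim that, for all $J\ni j$, $\mathbf x\in\mathbb R^4$, intervals $I$ and measurable functions $t\ge0$,

$$
P\{\mathbf Y\text{ is not }J\text{-long},\ Y_j\in I,\ |Y_l-x_l|\le2\delta\text{ for all }l\in J\}\le K|I|\theta,
\tag{B.3}
$$

$$
P\{Y_j\text{ is on a long plateau},\ Y_j\in I,\ t(Y_j)\le\tau\le48t(Y_j)\}\le K|I|/\lambda_m,
\tag{B.4}
$$

$$
P\{Y_j\text{ is on a long plateau},\ Y_j\in I(x_j)\}\le Kb\pi_m.
\tag{B.5}
$$

A given time occupies position $i$ on a plateau with $L_k=\nu$ with probability $2^{-\nu}/7$. Given this, $D_k$ has d.f. $(3d)^{1/\lambda_\nu}$ on $(0,1/3)$, with a nonincreasing density $f_\nu$. The pair $(|Y_j|,D_k)$ has a density at most $54zf_\nu(d)$ at $(z,d)$, and

$$
\tau=\frac{zd}{2\nu-id},\qquad \frac{zd}{2\nu}\le\tau\le\frac{3zd}{4\nu},\qquad \frac{\partial\tau}{\partial d}\ge\frac z{2\nu}.
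\tag{B.6}
$$

For (B.3), first suppose that the entries indexed by $J$ are not on a common plateau. Choose $l\in J\setminus\{j\}$ that does not share a plateau with $j$. Given the renewal process and the $D_k$, the pair $(Y_j,Y_l)$ is a linear image of some $(A_k,A_{k+1})$. By (3.1) and (3.2), the determinant has absolute value at least $4/27$. The pair thus has a uniformly bounded density, and this case contributes at most $K|I|\delta\le K|I|\theta$.

Next suppose that these entries lie on a plateau with $L_k=\nu<m$. We have $\tau=|Y_l+Y_{l+1}|$ for $l,l+1\in J$, so $\tau$ is confined to a fixed interval of length $8\delta$. Given $z$, (B.6) confines $d$ to an interval of length $16\nu\delta/z$. The $f_\nu$-measure of that interval is at most $(48\nu\delta/z)^{1/\lambda_\nu}$. Moreover,

$$
z\,(48\nu\delta/z)^{1/\lambda_\nu}\le K\nu\theta,\qquad 0<z<1.
$$

Integrating in $z$, and summing over $i$ and $\nu$ with weights $2^{-\nu}/7$, proves (B.3).

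For (B.4), given $z$, (B.6) confines $\log d$ to an interval of length $\log72$. The density of $\log D_k$ is at most $1/\lambda_\nu\le1/\lambda_m$, which gives the bound.

For (B.5), the values on long plateaus have a subdensity at most $K\sum_{\nu\ge m}(2\nu+1)2^{-\nu}\le K\pi_m$. They lie in $[-1/2,1/2]$, where $g$ is bounded away from zero. The part of $I(x_j)$ in that interval therefore has length at most $Kb$.

**Step 2: the geometry of two windows.** Let $\mathbf Y'$ be an independent copy of $\mathbf Y$. Set $\boldsymbol\Delta=\mathbf Y'-\mathbf Y$ and

$$
\mathcal E=\{G(\mathbf Y')\le G(\mathbf Y)+b\mathbf e_j\},\qquad Q=P(\mathcal E\mid\mathbf Y)=C\{G(\mathbf Y)+b\mathbf e_j\}.
$$

Since $C\{G(\mathbf Y)\}=0$, we have $Q\le b$.

By (3.3), we can choose a triple $J=J(\mathbf Y)$ on which the sum of $\mathbf Y$ with weights $1,2,1$ is zero. The same sum is nonnegative for $\mathbf Y'$, and hence for $\boldsymbol\Delta$. On $\mathcal E$, almost surely, $\Delta_l<0$ for all $l\ne j$. Together with Proposition 3.1(ii), this gives, on $\mathcal E$,

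$$
j\in J,\qquad 0<\Delta_j\le\delta,\qquad |\Delta_l|\le2\Delta_j\ \ (l\in J),\qquad Y_j'\in I(Y_j),\qquad Y_j\in I(Y_j').
\tag{B.7}
$$

Applying (B.3) and (B.5) to $\mathbf Y'$, conditionally on $\mathbf Y$, yields $Q\le K|I(Y_j)|\theta+Kb\pi_m$. Multiply by $Q$, and use $Q\le b$ and (B.2), to obtain

$$
EQ^2\le Kb^2\theta+Kb\pi_mP(\mathcal E).
\tag{B.8}
$$

**Step 3: the probability of $\mathcal E$.** We split $\mathcal E$ into three parts.

*One of the windows is not $J$-long.* Condition on the other window and sum over the possible triples $J\ni j$. By (B.7), (B.3) and (B.2), this part has probability at most $Kb\theta$.

*Both are $J$-long, but one has an entry off its plateau.* Each long plateau gives at most two such windows, so a window is of this kind with probability at most $K2^{-m}$. Applying (B.5) to the other window bounds this part by $K2^{-m}b\pi_m$.

*Each window lies entirely on a long plateau.* Then $l\mapsto(-1)^l\Delta_l$ is affine. Let $\kappa$ be the absolute value of its slope. By (B.7), $\kappa\le4\Delta_j$. The indices other than $j$ include an odd and an even one, and $\Delta_l<0$ at both. The affine function therefore vanishes somewhere in $[1,4]$, so $\Delta_j\le3\kappa$.

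Let $\tau_1\ge\tau_2$ be the two plateau slopes. Then $\tau_1-\tau_2\le\kappa\le\tau_1+\tau_2$. If $\tau_1>2\tau_2$, this gives $\kappa/2\le\tau_1\le2\kappa$. In all cases,

$$
\tau_1\in[\tau_2,2\tau_2]\cup[\Delta_j/6,8\Delta_j].
$$

For each of the two choices of the window with the larger slope, condition on the other window and apply (B.4) to both intervals. By (B.2), this part has probability at most $Kb/\lambda_m$.

Altogether, $P(\mathcal E)\le Kb(\theta+2^{-m}\pi_m+1/\lambda_m)$. Substituting in (B.8), and using $\pi_m\le1$ and $\lambda_m\ge8^{m-1}$, completes the proof. ∎

### B.3 Proof of Proposition 3.2

For $m\ge2$, choose $\lambda_m\ge8\lambda_{m-1}$ recursively, so large that

$$
b_n^{1/(3\lambda_{m-1})}\le8^{-m}\quad\text{and}\quad\eta_n\le8^{-m}\qquad\text{whenever }\log n\ge\lambda_m.
\tag{B.9}
$$

From now on, $m=m_n$ is the largest integer with $\lambda_m\le\log n$. Then $m\to\infty$ and $8^{-m}\ge1/(8\log n)$. We show that $\hat S_n=O_P(m^28^{-m})$, whereas $S_n$ is at least of order $m^38^{-m}$.

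**Step 1: the replicates.** By Proposition 3.1(iv) and the absence of ties, $\hat{\mathbf U}_{i'}\le\hat{\mathbf U}_i$ only if $i'=i$. Hence $C_{1:n}(\hat{\mathbf U}_i)=1/n$ and

$$
\max_k|\hat{\mathbb B}_n(k/n,\hat{\mathbf U}_i)|\le\frac1{\sqrt n}\Big(|\xi_{i,n}|+\frac1n\sum_{i'=1}^n|\xi_{i',n}|\Big).
$$

The right side has second moment at most $4/n$. By (F2) applied to $X_j,\dots,X_{n+j-1}$, we also have $\max_{k,i}|\hat{\mathbb B}_n(k/n,\hat{\mathbf U}_i^{(j)})|=O_P(1)$. Finally, $0\le\dot C_{j,n}(\mathbf u)\le C_{1:n}(\mathbf u+b_n\mathbf e_j)/b_n$. Therefore

$$
\hat S_n\le O_P(1/n)+O_P(1)\sum_{j=1}^h\frac1{nb_n^2}\sum_{i=1}^nC_{1:n}(\hat{\mathbf U}_i+b_n\mathbf e_j)^2.
\tag{B.10}
$$

If $h\ge8$, deleting any one coordinate leaves four consecutive ones. Then $C_{1:n}(\hat{\mathbf U}_i+b_n\mathbf e_j)=1/n$, and (B.10) proves (iii).

Now let $h\ge4$ and $\varepsilon>0$. By (F1) and $\liminf\sqrt n\,b_n>0$, there is a constant $R\ge1$ such that $b_n+2\|G_{1:n}-G\|_\infty\le Rb_n$ with probability at least $1-\varepsilon$, for large $n$. On this event, $\hat{\mathbf U}_{i'}\le\hat{\mathbf U}_i+b_n\mathbf e_j$ implies $\mathbf U_{i'}\le\mathbf U_i+Rb_n\mathbf e_j$. Indeed, in the coordinates other than $j$, the order of the ranks is the order of the observations.

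By Lemma A.2, with probability at least $1-\varepsilon-o(1)$,

$$
C_{1:n}(\hat{\mathbf U}_i+b_n\mathbf e_j)\le2C(\mathbf U_i+Rb_n\mathbf e_j)+2(\log n)^4/n\qquad\text{for all }i,j.
$$

Insert this in (B.10). Markov's inequality, Lemma B.1 and (B.9) give

$$
\hat S_n=O_P\{m^28^{-m}+(\log n)^8/n\}=O_P(m^28^{-m}).
\tag{B.11}
$$

**Step 2: the shift of the ranks.** Split the sample at $n_0=\lfloor n/2\rfloor$. By (F1),

$$
\sqrt n\,(G_{1:n_0}-G_{1:n},\;G_{n_0+1:n}-G_{1:n})\leadsto(\mathbb H,-\mathbb H),
$$

where $\mathbb H$ is a continuous centered Gaussian process. The variance of $\mathbb H(0)$ is the long-run variance of $\mathbf 1(X_i\le0)$. It is positive by Lemma A.1 with $d=1$, because $0<G(0)<1$.

Fix $\varepsilon>0$. There are thus $c>0$ and $\rho\in(0,1/2)$ such that the following holds for large $n$, with probability at least $1-\varepsilon$. The two halves can be labelled $-$ and $+$ so that their empirical d.f.s satisfy

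$$
G_-\le G_{1:n}-2c/\sqrt n\quad\text{and}\quad G_+>G_{1:n}\qquad\text{on }[-\rho,\rho].
\tag{B.12}
$$

Put $c'=c/\|g\|_\infty$. By the asymptotic equicontinuity implied by (F1), with probability tending to one,

$$
|G_{1:n}(x)-G_{1:n}(y)|\le2c/\sqrt n\qquad\text{whenever }|x-y|\le c'/\sqrt n.
\tag{B.13}
$$

Let $C_-$ and $C_+$ be the empirical autocopulas of the two halves, and let $\mathbf Y_i\in[-\rho,\rho]^h$. If $G_+(\mathbf Y_{i'})\le\hat{\mathbf U}_i$, then (B.12) gives $G_+(\mathbf Y_{i'})<G_+(\mathbf Y_i)$. This forces $\mathbf Y_{i'}<\mathbf Y_i$ in every coordinate, which is impossible. Hence

$$
C_+(\hat{\mathbf U}_i)=0.
\tag{B.14}
$$

If also $\mathbf Y_{i'}\in[-\rho,\rho]^h$, then (B.12) and (B.13) show that

$$
\|\mathbf Y_{i'}-\mathbf Y_i\|_\infty\le c'/\sqrt n\quad\Longrightarrow\quad G_-(\mathbf Y_{i'})\le\hat{\mathbf U}_i.
\tag{B.15}
$$

**Step 3: counting windows.** In this step, $c_1,\dots,c_4$ are positive constants that may depend on $\varepsilon$ but not on $n$. Call cycle $k\ge1$ *good* if $L_k=m+1$, $A_k\le\rho$ and $D_k\le1/n$. These events are independent across cycles. Since $\lambda_{m+1}>\log n$, each has probability at least

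$$
2^{-m-1}P(Z_k\le2\rho)\,n^{-1/\lambda_{m+1}}\ge2^{-m-1}P(Z_k\le2\rho)/e.
$$

By the law of large numbers, with probability tending to one, the cycles with $1\le k\le n/15$ lie in the first half and those with $n/13\le k\le n/8$ lie in the second. Since $n2^{-m}\to\infty$, Chebyshev's inequality shows that each half contains at least $c_1n2^{-m}$ good cycles, with probability tending to one.

For large $n$, a good cycle contains at least $m/2$ windows that start at an even position and stay on its plateau. They lie in $[-\rho,\rho]^h$, within sup-distance $1/n$ of $A_k(1,-1,1,\dots)$.

Partition $(0,\rho]$ into $H\le c_2\sqrt n$ intervals of length at most $c'/(2\sqrt n)$. Let $N_r$ be the number of these windows in the half labelled $-$ whose $A_k$ lies in the $r$th interval. Then

$$
\sum_{r=1}^HN_r\ge c_1nm2^{-m}/2.
$$

Each window $\mathbf Y_i$ counted in $N_r$ satisfies $C_-(\hat{\mathbf U}_i)\ge N_r/n$ by (B.15), and $C_+(\hat{\mathbf U}_i)=0$ by (B.14). Keep only these windows and the split $n_0$ in (2.1). By Jensen's inequality, for large $n$,

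$$
S_n\ge\frac1{20n^2}\sum_{r=1}^HN_r^3\ge\frac{(\sum_rN_r)^3}{20n^2H^2}\ge c_3m^38^{-m},
$$

with probability at least $1-\varepsilon-o(1)$. By (B.9) and (B.11), it follows that $S_n/(\hat S_n+\eta_n)\ge c_4m$ with probability at least $1-2\varepsilon-o(1)$. Since $m\to\infty$ and $\varepsilon$ is arbitrary, this proves (i).

**Step 4: the p-values.** By (i), $Ep_n=P(\hat S_n\ge S_n)\to0$. Hence $p_n$ and $p_1^{[0]}$ tend to zero in probability.

For the combination, we adapt the argument for Proposition 2.2 of BFK so as to allow ties. For each $j$ and $x>0$, at most $(M+1)x$ indices $k\ge1$ satisfy $p_j^{[k]}\le x$. To see this, consider the one among them with the smallest $T_j^{[k]}$.

Take $x=(p_1^{[0]})^{w_1/(w_1+w_2)}$. If $W^{[k]}\ge W^{[0]}$, then $\min_jp_j^{[k]}\le x$. Therefore $p_n^F\le2(M+1)x/M\le4x$, which tends to zero in probability. This proves (ii). ∎

### B.4 Proof of Proposition 4.1

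We first show that, for $\mathbf u\in(0,1)^h$ such that $1,u_1,\dots,u_h$ are linearly independent over $\mathbb Q$,

$$
\sigma^2(\mathbf u)=0\quad\Longrightarrow\quad\dot C_1(\mathbf u)\in\mathbb Q.
\tag{B.16}
$$

Apply Lemma A.1 to

$$
\mathbf N_i=\big(\mathbf 1(\mathbf U_i\le\mathbf u),\mathbf 1(U_{i,1}\le u_1),\dots,\mathbf 1(U_{i,h}\le u_h)\big),
$$

whose mean is $(C(\mathbf u),u_1,\dots,u_h)$. By rational independence and the last claim of the lemma, $\mathcal K$ contains no nonzero integer vector with first entry zero. As $\mathcal K$ is spanned by integer vectors, its dimension is at most one. If $\sigma^2(\mathbf u)=0$, it contains $(1,-\dot C_1(\mathbf u),\dots,-\dot C_h(\mathbf u))$. This vector is then a multiple of an integer vector, which proves (B.16).

Write $U_i=G(X_i)$. By Condition 2.1, $\dot C_1(u_1,\cdot)$ is a continuous version of the conditional d.f. of $(U_2,\dots,U_h)$ given $U_1=u_1$. In particular, the conditional law of $U_2$ has no atoms. So $1,U_1,U_2$ are almost surely linearly independent over $\mathbb Q$.

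*Case (i).* The variable $\dot C_1(U_1,U_2)$ is uniform, and hence almost surely irrational. By (B.16), $\sigma^2>0$ holds $C$-almost everywhere.

*Case (ii).* We claim that, almost surely, $v\mapsto\dot C_1(U_1,U_2,v)$ is not constant on any neighborhood of $U_3$. Fix $u_1\in(0,1)$ and rationals $0\le p<p'\le1$, and put

$$
F(t)=\dot C_1(u_1,t,p')-\dot C_1(u_1,t,p)=P(U_2\le t,\ p<U_3\le p'\mid U_1=u_1).
$$

This function is continuous and nondecreasing, with $F(0)=0$. If $t^*$ is its largest zero, then

$$
P\{F(U_2)=0,\ p<U_3\le p'\mid U_1=u_1\}=F(t^*)=0.
$$

Taking the union over $p,p'$ proves the claim.

Suppose that $\sigma^2=0$ holds $C$-almost everywhere. By (B.16), almost surely, either $U_3\in\mathbb Q+\mathbb QU_1+\mathbb QU_2$, or $\dot C_1(U_1,U_2,U_3)=q$ for some $q\in\mathbb Q$. In the second case, the claim shows that $U_3$ is an endpoint of the possibly degenerate interval $\{v:\dot C_1(U_1,U_2,v)=q\}$. So $U_3$ almost surely equals one of countably many fixed Borel functions of $(U_1,U_2)$.

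By stationarity and induction, the same is true of $U_{2+r}$ for every $r\ge1$. This event has probability zero under the product of the laws of $(U_1,U_2)$ and $U_{2+r}$, because $U_{2+r}$ is uniform. Hence $\beta_r=1$ for all $r$, which contradicts absolute regularity.

*Case (iii).* Let $f$ be the density of the absolutely continuous component. For almost every $u_1$, the conditional law given $U_1=u_1$ dominates $f(u_1,\mathbf w)\,d\mathbf w$. Fix such a $u_1$ and a rational $q$, and suppose that

$$
\mathcal A=\{\mathbf w:f(u_1,\mathbf w)>0,\ \dot C_1(u_1,\mathbf w)=q\}
$$

has positive Lebesgue measure. Take a density point $\mathbf w\in\mathcal A$. There is $\mathbf w'\in\mathcal A$ with $\mathbf w'<\mathbf w$, and the box $(\mathbf w',\mathbf w]$ meets $\mathcal A$ in a set of positive measure. This gives $\dot C_1(u_1,\mathbf w)>\dot C_1(u_1,\mathbf w')$, a contradiction.

Thus $\dot C_1$ is irrational Lebesgue-almost everywhere on $\{f>0\}$. Rational independence also holds Lebesgue-almost everywhere, so (B.16) gives $\sigma^2>0$ almost everywhere on $\{f>0\}$.

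*The level.* We can now complete the argument of BFK. Let $\mu$ be a probability measure on $[0,1]^h$ whose support contains a point $\mathbf u^*$ with $\sigma^2(\mathbf u^*)>0$. The variable

$$
\sup_s\Big\{\int\mathbb D(s,\cdot)^2\,d\mu\Big\}^{1/2}
$$

is a continuous seminorm of a centered Gaussian element of a separable Banach space. Its law can therefore have an atom only at zero (Davydov and Lifshits, 1984, Theorem 7.1). By continuity of the paths, the value zero forces $\mathbb D(1/2,\mathbf u^*)=0$, an event of probability zero. Taking $\mu=C$ shows that $S$ has a continuous d.f., and (F3) and (F4) finish the proof. ∎

### B.5 Proof of Proposition 4.2

Condition 2.1 in dimension $h$ implies the same condition in dimension two. At $\mathbf u=(u_1,u_2,1,\dots,1)$, the sequence (2.2) coincides with its two-dimensional counterpart. By Proposition 4.1(i), $\sigma^2$ is therefore positive at some point of $[0,1]^h$.

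The last paragraph of the preceding proof, with $\mu$ equal to Lebesgue measure, shows that $\sup_s\int\mathbb D(s,\mathbf u)^2\,d\mathbf u$ has a continuous d.f. The result follows from (F3), the continuous mapping theorem and (F4). ∎
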